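# Order-Optimal Uncoordinated Strategies for Transmitter-Receiver Energy Harvesting with Finite Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter and an ON-OFF energy harvesting receiver must deliver as many bits as possible by a known deadline. They share a clock and a random seed but exchange no state information. The energy arrivals are arbitrary and are fixed independently of the seed. For fixed finite batteries and a concave rate function with finite slope at zero, the order of the optimal competitive ratio against a centralized offline controller is determined, allowing an additive loss of one battery charge. For horizon $n$, the ratio is $\Theta(\log n)$ if both nodes learn their own arrivals causally. It is $\Theta(\log n/\log\log n)$ if one node knows its own arrivals in advance, and $\Theta(\log\log n/\log\log\log n)$ if both do. In contrast, a causal centralized controller has a constant ratio.

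## I. Introduction

When both ends of a link run on harvested energy, a transmission is useful only if the receiver is listening. Satpathi, Nagda and Vaze [1] studied such a link under a centralized controller. With infinite batteries, they found an optimal offline policy and a $2$-competitive online policy for the finish time, extending the transmitter-only result of [2]. They also identified the reliance on a controller as a basic limitation of their model.

Work on removing the controller has relied on statistical models of the harvest. Doshi and Vaze [3] obtain half of the optimal throughput for unit batteries and Bernoulli arrivals with known rates, using a commonly observed fading state. Sharma, Murthy and Vaze [4] give near-optimal uncoordinated policies for large batteries and stationary ergodic arrivals with known statistics. Protocols for battery-free devices use randomized waiting [5] or learn the distribution of the charging times [6].

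In this paper, we ask how much the controller is worth when the arrivals are arbitrary, and whether it can be replaced by giving each node a perfect forecast of its own harvest. To our knowledge, this question has not been considered. With finite batteries, the worst-case finish time ratio is unbounded even with a controller [1], so we measure the number of bits delivered by a known deadline. The nodes share a clock and a random seed, and neither obtains any information about the other.

Call a node *offline* if it knows its own arrivals in advance, and *online* if it learns them causally. For fixed batteries and a concave rate function with finite slope at zero, we prove the following matching upper and lower bounds. An additive loss of one battery charge is allowed throughout.

| Information | Optimal competitive ratio |
|---|---|
| No controller, both nodes online | $\Theta(\log n)$ |
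| No controller, one node offline | $\Theta(\log n/\log\log n)$ |
| No controller, both nodes offline | $\Theta(\log\log n/\log\log\log n)$ |
| Online centralized controller | $\Theta(1)$ |

Thus a forecast at one node helps very little. Forecasts at both nodes reduce the loss exponentially, but still do not replace the controller. The same orders govern long-run throughput, with $n$ replaced by the inverse of a known lower bound on the controller's normalized throughput.

We first treat unit batteries. The algorithm for one offline node lets the online node exploit rare time scales at which a shared random grid point lies unusually close to its last arrival. With two offline nodes, we run this algorithm along the paths of a binary tree, on a horizon of length $\log n$. The lower bound for two online nodes uses an energy source that performs a random walk and charges whichever node it visits. Finally, we transfer the results to general batteries and variable transmit power.

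Several tools are borrowed. Choosing a time scale at random is the classify-and-randomly-select method [7]. Replacing positions in a tree by depths is familiar from doubly logarithmic data structures such as [8]. Hiding a small instance in common prefixes of random strings is in the spirit of [9], and our rounding step is a form of correlated sampling [10].

## II. System Model

Time is divided into slots of unit width. The transmitter has a battery of capacity $\mathcal C_t>0$. The receiver uses one unit of energy to be *on* for a slot, and has a battery of capacity $\mathcal C_r\ge1$. Both batteries start empty. Arbitrary amounts of energy arrive at the start of each slot, and overflow is lost. Subject to the stored energy, the transmitter then chooses a power $p$, and the receiver chooses whether to be *on*. If it is *on*, $g(p)$ bits are delivered. We assume that $g$ is concave and non-decreasing, with $g(0)=0$ and $0<g'(0)<\infty$.

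A *frame* consists of $K=\lfloor\mathcal C_r\rfloor$ slots, and the horizon is a known number $n$ of frames. Define
$$
\beta=K\,g(\mathcal C_t/K),\qquad 
\Lambda=\frac{\max\{g'(0)\,\mathcal C_t,\ \mathcal C_r\,g(\mathcal C_t)\}}{\beta}\ \ge 1 .
$$
Two full batteries can deliver $\beta$ bits in one frame. Our bounds depend on the hardware only through $\Lambda$. For example, $\Lambda\le2$ when $g(p)=\frac12\log_2(1+p)$, $\mathcal C_t\le1$ and $\mathcal C_r<2$. If $g$ is bounded and $\mathcal C_t/\mathcal C_r$ is fixed, then $\Lambda$ stays bounded as the batteries grow.

In an *uncoordinated* algorithm, each node acts as a function of a shared seed and its own arrivals. An offline node may use all of its arrivals, and an online node only those seen so far. The arrivals do not depend on the seed. Let $\mathrm{ALG}$ be the number of bits delivered, and let $\mathrm{OPT}$ be the centralized offline optimum. The algorithm is *$r$-competitive* if, on every input,
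$$
\mathrm{OPT}\le r\,(\mathbf E[\mathrm{ALG}]+\beta).
$$

*Unit batteries.* Sections III–V concern the following special model. The slots are $[n]=\{0,\dots,n-1\}$. The transmitter receives a *token* in each slot of $A\subseteq[n]$, and the receiver in each slot of $B\subseteq[n]$. For a token $a$, let $a^+$ be the next token of the same node, or $n$ if there is none. A node may wake at most once in each *lifetime* $[a,a^+)$, and never before its first token. A *meeting* is a slot in which both nodes wake, and $W$ is the number of meetings.

An online node can be described by *alarms*. On receiving a token, it cancels any pending alarm and may set a new one for the current or a later slot. It wakes if that slot is reached without another token arriving.

An interval is *mixed* if it meets both $A$ and $B$. Let $\nu=\nu(A,B)$ be the largest number of disjoint mixed intervals.

**Lemma 1.** *The maximum number of meetings is $\nu$, and an online controller attains it. Moreover, at least $\lfloor\nu/2\rfloor$ lifetimes of the receiver meet $A$.*

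*Proof.* Meetings $t_1<t_2<\cdots$ give disjoint mixed intervals $(t_{i-1},t_i]$, where $t_0=-1$. Conversely, let $I_1<\dots<I_\nu$ be mixed. If both nodes wake as soon as both hold tokens, then by induction the $i$th meeting occurs by the end of $I_i$.

For the last claim, choose a point of $A$ in each $I_{2i}$. Each $I_{2i-1}$ meets $B$, so these points lie in distinct lifetimes of the receiver. ∎

In this model, $r$-competitive means $\nu\le r(\mathbf E[W]+1)$. A distribution on inputs is *$r$-hard* if
$$
\mathbf E[\nu]\ge r\,(\mathbf E[W]+1)
$$
for every deterministic algorithm of the type considered. Averaging over the seed gives the same inequality for randomized algorithms, so none has ratio below $r$.

No node can wake during an initial run of empty slots. Hence an algorithm also serves every shorter horizon, and a hard distribution serves every longer one.

## III. OFFLINE INFORMATION AT ONE NODE

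The unit battery model is symmetric, so let the receiver be the offline node. For use in Section IV, we design an algorithm that needs less than full knowledge. Each receiver token $b$ comes with a *promise*, which is an integer $b^*>b$ such that $B\cap(b,b^*)=\emptyset$. On horizon $N$, call $b$ *useful* if $b^*\le N$ and $[b,b^*)$ meets $A$.

**Algorithm PROMISE.** Fix an integer $L\ge4$, and let $q=\lfloor\frac12\log_2L\rfloor$. The seed consists of four independent uniform choices: a shift $\sigma\in[2^{2L}]$, a level $\ell\in\{1,\dots,L\}$, an ordering of $[L+q]$, and one of the three modes below. For $0\le k\le 2L$, let
$$
G_k=\{t\in\mathbb Z:\ t\equiv\sigma \pmod{2^k}\},
$$
and let $\lceil t\rceil_k$ be the first point of $G_k$ at or after $t$. Alarms for tokens $a\in A$ and $b\in B$ are set as follows.

*Mode 1:* The alarms are $\lceil a\rceil_\ell$ and $\lceil b\rceil_\ell$.

*Mode 2:* The alarms are $\lceil a\rceil_\ell$ and $\lceil b^*\rceil_\ell$.

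*Mode 3:* The receiver finds the largest $k$ for which $G_k$ meets $[b,b^*)$, and sets the alarm $\lceil b\rceil_k$. The transmitter writes $z=(\sigma-a)\bmod 2^{2L}$ in binary, with bit $0$ least significant. A level $k\in[L+q]$ is *lucky* if bit $k$ is $1$ and bits $\max(0,k-2q),\dots,k-1$ are $0$. The transmitter takes the first lucky level $k$ in the random ordering, if there is one, and sets the alarm $\lceil a\rceil_k$.

Given the seed, an alarm depends only on the token and its promise. In particular, it depends neither on $N$ nor on earlier tokens.

**Lemma 2.** *On any horizon $N\le2^L$ with $\mu$ useful tokens, PROMISE satisfies*
$$
\mathbf E[W]\ge\frac{q\mu}{15L}-\frac13 .
$$

*Proof.* For a useful $b$, let $a$ be the last point of $A$ in $[b,b^*)$. Put $D=b^*-b$ and $e=b^*-a\ge1$. We divide the useful tokens into two classes.

*Case 1: $e\ge2^{-q}D$.* Consider Mode 3. There are $q$ levels $k$ with $D\le2^k<2^qD$, all in $[L+q]$. If the transmitter chooses one of them at $a$, then
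$$
\lceil a\rceil_k-a=z\bmod2^k<2^{k-2q}<2^{-q}D\le e .
$$
Its alarm therefore lies in $[a,b^*)$. Since $2^k\ge D$, this is the only point of $G_k$ in $[b,b^*)$. The grids are nested, so the receiver chooses the same point. Neither alarm is cancelled, and the nodes meet.

A given level $k$ is lucky with probability at least $2^{-2q-1}$, with equality for $k\ge2q$. Two distinct levels at distance at most $2q$ cannot both be lucky, while levels further apart depend on disjoint sets of bits. In particular, at most one level below $2q$ is lucky. So, given that $k$ is lucky, the expected number of lucky levels is at most $2+L2^{-2q-1}$. By Jensen's inequality, $k$ is chosen with probability at least
$$
\frac{2^{-2q-1}}{2+L2^{-2q-1}}=\frac1{4^{q+1}+L}\ge\frac1{5L}.
$$
Thus Mode 3 produces a meeting in $[b,b^*)$ with probability at least $q/(5L)$. These intervals are disjoint for different $b$.

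*Case 2: $e<2^{-q}D$.* Call $b$ *separated* if $G_\ell$ meets $[b,b^*)$ but not $[a,b^*)$. There are $q$ levels with $2e\le2^\ell<2^{q+1}e$. They satisfy $2^\ell<2D$, so they lie in $\{1,\dots,L\}$. At each of them, the probability of separation is
$$
\min\{1,D2^{-\ell}\}-e2^{-\ell}\ge\tfrac12\min\{1,D2^{-\ell}\}\ge\tfrac14 .
$$
Hence $b$ is separated with probability at least $q/(4L)$.

For a separated $b$, put $t=\lceil a\rceil_\ell=\lceil b^*\rceil_\ell$. If $b_1<b_2$ are both separated, then
$$
t_1\le\lceil b_2\rceil_\ell<a_2\le t_2 .
$$
So these slots are distinct, and all but possibly the last are below $N$.

Suppose $t<N$. The transmitter's last token up to $t$ lies in $[a,t]$, so it wakes at $t$ in Modes 1 and 2. If the receiver has a token in $[b^*,t]$, it wakes at $t$ in Mode 1. Otherwise its last token is $b$, and it wakes at $t$ in Mode 2. For fixed $\sigma$ and $\ell$, the meetings in these two modes therefore total at least the number of separated tokens minus one.

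Adding the two cases and averaging over the three modes proves the lemma. ∎

For the lower bound, we let the receiver be charged periodically with an unknown period, and give the transmitter gaps on many scales. Fix an integer $L\ge1$, and put
$$
\rho=24L,\qquad N=2(2\rho)^L .
$$
Let $\tilde A\subset\mathbb Z$ be a stationary renewal process with gaps distributed as $\rho^J$, where $J\in\{0,\dots,L\}$ and $\mathbf P(J\ge j)=2^{-j}$ for $j\le L$. Its intensity is $\pi=1/\mathbf E[\rho^J]\ge\rho^{-L}$. Let $D_a$ be the gap following $a\in\tilde A$, and let $A=\tilde A\cap[N]$. For $1\le k\le L$, let $B_k$ consist of the multiples of $\rho^k$ in $[N]$. Finally, put
$$
w_k=\frac{2^k}{2^{L+1}-2},\qquad u=\frac{N\pi}{2^{L+1}-2}\ge1 .
$$

Lemma 3 says that a causally chosen delay serves only a bounded number of the $L$ periods on average. Its generality is needed in Section IV.

**Lemma 3.** *Let $\Omega$ be independent of $\tilde A$. For $a\in A$, let $d_a\ge0$ be an integer determined by $\Omega$ and $A\cap[0,a]$. Let $Y_k\subseteq[N]$ be random sets with $\mathbf P(t\in Y_k\mid\tilde A)\le y_k(t)$, where the $y_k(t)$ are constants and $\sum_ty_k(t)\le2N\rho^{-k}$. Define*
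$$
F_k=\#\{a\in A:\ D_a\ge d_a-1,\ \ Y_k\cap[a,a+d_a]\ne\emptyset\}.
$$
*Then $\sum_kw_k\mathbf E[\nu(A,B_k)]\ge Lu$ and $\sum_kw_k\mathbf E[F_k]\le3u$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *With unit batteries and exactly one offline node, the optimal competitive ratio is $\Theta(\log n/\log\log n)$.*

*Proof.* Run PROMISE with $b^*=b^+$ and $L=\max\{4,\lceil\log_2n\rceil\}$. Lemmas 1 and 2 give
$$
\nu\le2\mu+1\le\frac{30L}{q}(\mathbf E[W]+1).
$$

For the lower bound, use the input $(A,B_k)$, where $k$ is chosen independently with probability $w_k$. Fix a deterministic algorithm. Let $Y_k$ be the receiver's set of wake-up slots, so that $|Y_k|\le N\rho^{-k}$. Let $d_a$ be the delay of the transmitter's alarm at $a$, or $0$ if it sets none. Then $W\le F_k$, and Lemma 3 gives $\mathbf E[W]+1\le4u$ and $\mathbf E[\nu]\ge Lu$. The distribution is thus $L/4$-hard. The largest $L$ with $2(48L)^L\le n$ is of order $\log n/\log\log n$. ∎

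*Discussion:* In the hard input the two harvests are independent, one is periodic, and the law of the other is known. The only unknown parameter is the period.

## IV. OFFLINE INFORMATION AT BOTH NODES

We now apply PROMISE to many short instances at once. Let $n=2^H$. A *block* is a dyadic subinterval of $[n]$. The *cut* of a block of length at least two is the last slot of its left half. Distinct blocks have distinct cuts.

A block is a *fork* of a node if both halves contain tokens of that node. Forks correspond bijectively to pairs of consecutive tokens $a<a^+$, the fork being the smallest block that contains both. The *clock* $c(Q)$ of a block $Q$ is the number of steps to a right half on the descent from $[n]$ to $Q$.

**Algorithm TREE.** Put $L=\max\{4,\lceil\log_2H\rceil\}$. The nodes share a seed for PROMISE and choose one of five modes uniformly.

*Mode 0:* Each node wakes at the cuts of its forks.

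*Mode $(\mathrm L,B)$:* For each of its forks $Q$, with corresponding tokens $a<a^+$, a node takes two steps.

- *Step 1:* Compute the alarm $x$ that it would set in PROMISE for a token at time $c(Q)$. The receiver uses the promise $c(Q^*)$, where $Q^*$ is the smallest block containing all its tokens in the right half of $Q$.
- *Step 2:* Descend from $Q$ to the slot $a^+$. If the descent steps to the right from a block with clock $x$, wake at the cut of that block.

*Mode $(\mathrm L,A)$:* The same, with the two nodes interchanged.

*Modes $(\mathrm R,B)$ and $(\mathrm R,A)$:* The mirror images. Left and right are interchanged in the clock and in both steps, and the descent goes to $a$.

The block in Step 2 is unique, since the clock increases after a step to the right. In every mode, the cut chosen for a fork lies in $[a,a^+)$. Hence TREE is feasible.

*Analysis:* Assume $\nu\ge1$. The mixed blocks form a rooted tree, say with $\lambda$ leaves. Exactly $\lambda-1$ of them have two mixed halves. Those with exactly one mixed half form at most $2\lambda$ maximal descending paths, which we call *chains*.

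The unmixed half of a block in a chain is its *side half*. If this half contains tokens, label the block $A_{\rm L},A_{\rm R},B_{\rm L}$ or $B_{\rm R}$, according to the *owner* of the tokens and the *side* on which the half lies. Reading down a chain gives a word. Split the word into maximal *runs* of letters with the same owner. Call a letter *useful* if it ends a run, at least two more runs follow, and its side occurs in the next run. Let $\mu$ be the number of useful letters over all chains.

Lemma 4 shows that leaves and useful letters account for the whole optimum.

**Lemma 4.** $\nu\le18\lambda+4\mu$.

*Proof.* Consider a chain with $\mu'$ useful letters. Break its word after every run whose final side occurs in the next run. This gives at most $\mu'+2$ segments.

Within a segment, each run after the first lies entirely on the side opposite to the last letter of the preceding run. Among these later runs, sides and owners both alternate, so the side determines the owner. Consequently, the left letters of a segment change owner at most once, and so do its right letters.

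The left side halves of the chain tile an interval in chain order, and the right side halves tile an interval in reverse order. These two intervals can therefore be partitioned into at most $4(\mu'+2)$ unmixed intervals in total.

Every slot lies in a side half or in a leaf. A leaf is either a single slot or has two unmixed halves. So $[n]$ is partitioned into at most $4\mu+16\lambda+2\lambda$ intervals, each unmixed or a single slot. Every mixed interval contains the last slot of one of them, which proves the bound. ∎

Lemma 5 shows that TREE collects both terms, although neither node knows the chains.

**Lemma 5.** *Let $W_0$ be the number of meetings in Mode 0, and let $\Sigma$ be the sum of the expected numbers of meetings in the other four modes. Then*
$$
W_0\ge\lambda-1,\qquad \Sigma\ge\frac{q\mu}{15L}-3\lambda .
$$

*Proof.* A block with two mixed halves is a fork of both nodes. This gives the first bound.

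Fix a chain $Q_1\supset\dots\supset Q_m$, let $Q_{m+1}$ be the mixed half of $Q_m$, and consider Mode $(\mathrm L,B)$. Put $N=c(Q_{m+1})\le2^L$. The blocks from which the chain steps to the right have the distinct clocks $c(Q_1),\dots,N-1$. Form a virtual instance of horizon $N$, whose tokens are the clocks of the $A_{\rm L}$ blocks and of the $B_{\rm L}$ blocks. These blocks are forks of their owners. Use the promises from Step 1.

If a $B_{\rm L}$ block $Q$ is followed in the chain by a block owned by $B$, then $Q^*$ is the first such block. Otherwise the receiver has no later virtual token. In both cases the promise is valid. If $Q$ is a useful letter, then an $A_{\rm L}$ block lies strictly between $Q$ and $Q^*$. Its clock lies strictly between $c(Q)$ and $c(Q^*)\le N$, so $c(Q)$ is a useful virtual token.

Suppose a node wakes in the virtual instance at time $x<N$, using the token of block $Q$. Let $Q'$ be the block with clock $x$ from which the chain steps to the right. We claim that the node really wakes at the cut of $Q'$.

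The descent in Step 2 heads for the node's first token in the right half of $Q$. Where the chain steps left, the left half is mixed, so the descent also steps left. Where the chain steps right, after $Q$ and up to and including $Q'$, the left half contains no token of this node, because its virtual alarm was not cancelled. So the descent also steps right there. It thus follows the chain through $Q'$, which proves the claim.

Every virtual meeting therefore gives a real meeting at a cut belonging to this chain. By Lemma 2, the expected number of these is at least $q/(15L)$ times the number of useful $B_{\rm L}$ letters, minus $1/3$. The other three modes treat the other three letters. Summing over four modes and at most $2\lambda$ disjoint chains completes the proof. ∎

**Theorem 2.** *With unit batteries and two offline nodes, TREE is $O(\log\log n/\log\log\log n)$-competitive.*

*Proof.* Since $\Sigma+W_0=5\,\mathbf E[W]$, Lemmas 4 and 5 give
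$$
\nu\le18\lambda+\frac{60L}q(\Sigma+3\lambda)\le\frac{240L}q(\Sigma+W_0+1)\le\frac{1200L}q(\mathbf E[W]+1).\qquad∎
$$

The next theorem shows that this order cannot be improved. We build a transmitter harvest that contains every short input at once, and let the receiver's harvest select the one that matters.

**Theorem 3.** *With unit batteries and two offline nodes, every algorithm has competitive ratio $\Omega(\log\log n/\log\log\log n)$.*

*Proof.* Take $L,N,A,B_k,w_k$ and $u$ as in Lemma 3. Write the slots of a horizon $(2N+2)^N$ as strings $x_0\cdots x_{N-1}$ in base $2N+2$, most significant digit first.

*The input.* For each binary word $v$ of length less than $N$, choose $U_v$ uniformly from $\{1,\dots,2N\}$. These choices are independent of each other and of $\tilde A$. For $\gamma\in\{0,1\}^N$, let $\phi(\gamma)$ be the slot with digits
$$
\phi(\gamma)_t=U_{\gamma_{<t}}+\gamma_t .
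$$
The map $\phi$ is increasing in lexicographic order. Let $\alpha$ be the indicator word of $A$, and put $\xi=\phi(\alpha)$. Choose $k$ independently with probability $w_k$, and give the nodes the token sets
$$
\mathcal A=\phi(\{0,1\}^N),\qquad 
\mathcal B_k=\{\xi_0\cdots\xi_{t-1}0\cdots0:\ t\in B_k\}.
$$

For a slot $x<\xi$, let $\theta(x)$ be the first index at which $x$ and $\xi$ differ. The sets $\theta^{-1}(t)$, $t\in[N]$, are consecutive nonempty intervals. The $t$th one meets $\mathcal A$ if $t\in A$, and meets $\mathcal B_k$ if $t\in B_k$. Hence $\nu(\mathcal A,\mathcal B_k)\ge\nu(A,B_k)$, and $\mathbf E[\nu]\ge Lu$.

*The receiver.* Fix a deterministic algorithm. The receiver's wake-up slots depend only on $(k,\xi)$. There are at most $N\rho^{-k}$ of them, and at most one is at or after $\xi$. Let $Y_k$ be the image under $\theta$ of those before $\xi$.

Given $\tilde A$, the string $\xi$ is uniform on a subset of $\{1,\dots,2N+1\}^N$ of relative size $(1+\frac1{2N})^{-N}\ge\frac12$. Let $y_k(t)$ be twice the probability that $t\in Y_k$ when $\xi$ is uniform on the whole of that set. Then $Y_k$ and $y_k$ satisfy the hypothesis of Lemma 3.

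Call $x<\xi$ *stray* if $a=\theta(x)$ belongs to $A$, $a\le N-2$, and
$$
x_{a+1}\in\{U_{\alpha_{<a}0},\ U_{\alpha_{<a}0}+1\}.
$$
The word $\alpha_{<a}0$ is not a prefix of $\alpha$. So $U_{\alpha_{<a}0}$ is still uniform given $(\alpha,\xi,k)$, and each wake-up slot of the receiver is stray with probability at most $1/N$. The expected number of stray meetings is therefore at most one.

*The transmitter.* Its tokens before $\xi$ form the clusters
$$
S_a=\{\phi(\gamma):\ \gamma\text{ begins with }\alpha_{<a}0\},\qquad a\in A .
$$
Every slot of $[\min S_a,\max S_a)$ is stray. Its remaining lifetimes before $\xi$ are the intervals $[\max S_a,\eta_a)$, where $\eta_a=\phi(\alpha_{<a}10\cdots0)\le\xi$.

Suppose it wakes at $x$ in this lifetime. Both endpoints have the same digits at indices below $a$, so $x$ first differs from $\eta_a$ at an index $a+d_a$ with $d_a\ge0$. If it does not wake, put $d_a=0$. The transmitter's whole schedule is a function of $\Omega=(U_v)$. Hence $d_a$ is determined by $\Omega$ and $A\cap[0,a]$.

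Since $x<\eta_a\le\xi$, we have $\theta(x)\in[a,a+d_a]$. If $D_a\le d_a-2$, then $a'=a+D_a$ belongs to $A$, $\eta_a=\min S_{a'}$, and $x$ agrees with $\eta_a$ through index $a'+1$. In that case $x$ is stray. So each non-stray meeting before $\xi$ is counted by $F_k$.

By Lemma 3, $\mathbf E[W]+1\le3u+3\le6u$, and the distribution is $L/6$-hard. Finally, $\log\log\big((2N+2)^N\big)=O(L\log L)$, so $L$ can be taken of order $\log\log n/\log\log\log n$. ∎

*Discussion:* Both bounds come from one correspondence. Two offline nodes on horizon $n$ behave like one offline and one online node on a horizon of roughly $\log n$.

## V. ONLINE ALGORITHM

When neither node has a forecast, a very simple rule is optimal up to a constant factor.

**Algorithm GRID.** Let $n=2^H$, and choose a shared level $\ell$ uniformly from $\{0,\dots,H\}$. Each node wakes in the last slot of every block of length $2^\ell$ in which it has received a token.

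The lower bound uses the following elementary estimate.

**Lemma 6.** *Let $S_t$ be a simple random walk on $\mathbb Z$ started at $0$, and let $\tau$ be its first return time. For every $d\ge0$,*
$$
\mathbf E\Big[\mathbf 1_{\{\tau>d\}}\max_{t\le d}|S_t|\Big]\le2 .
$$

*Proof.* See Appendix B. ∎

**Theorem 4.** *With unit batteries and two online nodes, GRID is $(\lceil\log_2n\rceil+1)$-competitive. For $n\ge8$, every algorithm has competitive ratio at least $\frac19\ln\lfloor\sqrt{n/2}\rfloor$.*

*Proof.* GRID has one meeting for each mixed block of the chosen length. Take $\nu$ disjoint mixed intervals, and map each to the smallest block containing it. Each interval either equals its block or contains the block's two middle slots, so the map is injective. There are thus at least $\nu$ mixed blocks, and $\mathbf E[W]\ge\nu/(H+1)$.

For the lower bound, put $M=\lfloor\sqrt{n/2}\rfloor$. Let $Z_t$ be a simple random walk on $\mathbb Z/M\mathbb Z$ with uniform starting point, and let $v$ be an independent uniform element of $\{1,\dots,M-1\}$. Set
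$$
A=\{t<n:Z_t=0\},\qquad B=\{t<n:Z_t=v\},\qquad u=\frac n{M(M-1)}\ge2 .
$$

Fix a deterministic algorithm. Consider a meeting at which the transmitter's token $a$ is older than the receiver's, and let $d$ be the delay of the alarm set at $a$. During $(a,a+d]$ the walk must visit $v$ and avoid $0$. The delay is determined by $Z_0,\dots,Z_a$, while $v$ and the later steps are independent of this history and of each other. Lifting the walk to $\mathbb Z$, Lemma 6 bounds the conditional probability of this event by $2/(M-1)$. Since $\mathbf E|A|=n/M$, there are at most $2u$ such meetings in expectation.

The process $Z_t-v$ is also a stationary walk independent of $v$. So the same bound holds for meetings at which the receiver's token is older. As $A$ and $B$ are disjoint, $\mathbf E[W]\le4u$.

Now fix $v$. By the gambler's ruin formula [11], travel from $0$ to $v$ and back takes expected time $2v(M-v)\le M^2/2$. The first visit $T_0$ to $0$ has mean at most $M^2/4$. Let $T_1<T_2<\cdots$ be the ends of the successive round trips, and let $I=\min\{i\ge0:T_i\ge n\}$. Wald's equation gives
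$$
n\le M^2/4+2v(M-v)\,\mathbf E[I\mid v].
$$
Each interval $[T_i,T_{i+1})$ with $i\le I-2$ is mixed and lies in $[n]$. Therefore
$$
\mathbf E[\nu\mid v]\ge\frac{n-3M^2/4}{2v(M-v)}\ge\frac n{4v(M-v)} .
$$
Averaging over $v$ gives $\mathbf E[\nu]\ge\frac u2\sum_{v=1}^{M-1}\frac1v\ge\frac u2\ln M$. Since $\mathbf E[W]+1\le\frac92u$, the distribution is $\frac19\ln M$-hard. ∎

One may hope that online nodes do much better if they can talk whenever they meet. Theorem 5 shows that this saves at most a factor of order $\log\log n$.

**Theorem 5.** *Consider two online nodes with unit batteries. Suppose that a waking node learns whether the other is awake, and that the nodes may exchange unlimited information at a meeting. A sleeping node observes only its own tokens. Then every algorithm has competitive ratio $\Omega(\log n/\log\log n)$.*

*Proof.* Write the slots of a horizon $(m+1)^m$ in base $m+1$. Choose $\xi_0,\dots,\xi_{m-1}$ independently and uniformly from $\{1,\dots,m\}$. Give the tokens $s_t=\xi_0\cdots\xi_{t-1}0\cdots0$, $0\le t\le m$, to the two nodes alternately. Then $\nu\ge m/2$.

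For $1\le t<m$, a meeting in $[s_t,s_{t+1})$ must use the token $s_{t-1}$. In a deterministic algorithm, the alarm for this token is determined by $\xi_0,\dots,\xi_{t-2}$. Every slot of that interval has digit $\xi_{t-1}$ at index $t-1$, so the meeting has probability at most $1/m$. There is no meeting before $s_1$, and at most one from $s_m$ onwards. Thus $\mathbf E[W]\le2$, and the distribution is $m/6$-hard. ∎

*Discussion:* In the random walk input, the harvest seen by either node has the same law for every distance $v$. Yet $v$ fixes the time scale on which the nodes should meet, so observing its own harvest tells a node nothing about that scale.

## VI. GENERAL BATTERIES AND VARIABLE TRANSMIT POWER

We return to the full model. Lemma 7 identifies its $n$ frames with the $n$ slots of the unit battery model. Both transformations preserve which nodes are online.

**Lemma 7.** *(a) Every unit battery algorithm gives an algorithm for the full model such that each input has an associated token input with*
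$$
\mathrm{OPT}\le\Lambda\beta(3\nu+2),\qquad \mathbf E[\mathrm{ALG}]\ge\tfrac\beta4(\mathbf E[W]-1).
$$
*(b) Every algorithm for the full model gives a unit battery algorithm such that each token input has an associated input with*
$$
\mathrm{OPT}\ge\beta\nu,\qquad \mathbf E[\mathrm{ALG}]\le8\Lambda\beta\,\mathbf E[W].
$$

*Proof.* (a) Each node adds the energy arriving in each frame to a counter. If the counter is at least its battery capacity at the end of frame $f$, it issues a token at time $f$ and resets the counter to zero. It runs the unit battery algorithm on these tokens. Using its own independent fair coin, it keeps either the odd-numbered or the even-numbered wake-ups. After a kept wake-up at $f<n-1$, it is active throughout frame $f+1$. The transmitter then uses power $\mathcal C_t/K$.

Between consecutive kept wake-ups $f<f'$, at least two tokens are issued in $(f,f']$. So a full capacity of energy arrives during frames $f+2,\dots,f'$, when the node spends nothing. Its battery is therefore full at the start of frame $f'+1$. It is also full before its first active frame, since a token has been issued. The schedule is thus feasible. Each meeting before time $n-1$ yields $\beta$ bits with probability $1/4$.

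To bound OPT, repeatedly remove the shortest mixed prefix of the remaining frames. This partitions the frames into at most $\nu+1$ unmixed intervals and at most $\nu$ single frames. A single frame carries at most $Kg(\mathcal C_t)\le\Lambda\beta$ bits. In an unmixed interval, some node harvests less than its capacity, and so spends at most twice its capacity. The interval then carries at most $2g'(0)\mathcal C_t$ or $2\mathcal C_rg(\mathcal C_t)$ bits, and both are at most $2\Lambda\beta$. Summing gives the bound.

(b) For each token $f$, deliver a full capacity of energy to that node at the start of frame $f$. Lemma 1 gives $\mathrm{OPT}\ge\beta\nu$.

Fix the seed of the given algorithm. Let $x_f$ and $y_f$ be the fractions of their capacities that the transmitter and the receiver spend in frame $f$. Each sequence sums to at most one over a lifetime of its node. Frame $f$ carries at most $\Lambda\beta\min\{x_f,y_f\}$ bits.

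Let $V_f$ be shared independent uniform variables on $[0,1]$. The transmitter wakes at the first $f$ in each lifetime with $V_f<x_f/4$, and the receiver does likewise with $y_f$. For a given $f$, each node has already woken in its current lifetime with probability at most $1/4$, and these events do not involve $V_f$. So the nodes meet at $f$ with probability at least $\min\{x_f,y_f\}/8$. Sum over $f$ and average over the seed. ∎

Let $\kappa\in\{0,1,2\}$ be the number of offline nodes, and define
$$
\varphi_0(n)=\log n,\qquad 
\varphi_1(n)=\frac{\log n}{\log\log n},\qquad 
\varphi_2(n)=\frac{\log\log n}{\log\log\log n}.
$$
For $\kappa=1$, either node may be the offline one.

**Theorem 6.** *In the model of Section II, there are absolute constants $c,C>0$ and $n_0$ such that, for $n\ge n_0$, the optimal competitive ratio $\mathsf r_\kappa(n)$ of uncoordinated algorithms satisfies*
$$
\frac c\Lambda\,\varphi_\kappa(n)\le\mathsf r_\kappa(n)\le C\Lambda\,\varphi_\kappa(n).
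$$
*An online centralized controller can achieve ratio $12\Lambda$.*

*Proof.* By Lemma 7(a), a unit battery algorithm with ratio $r\ge1$ gives
$$
\mathrm{OPT}\le\Lambda\big(12r\,\mathbf E[\mathrm{ALG}]+(6r+2)\beta\big)\le12\Lambda r\,(\mathbf E[\mathrm{ALG}]+\beta).
$$
By Lemma 7(b), an $r$-competitive algorithm for the full model gives an $8\Lambda r$-competitive unit battery algorithm. Now apply Theorems 1–4. For the last claim, apply the construction in (a) to the controller of Lemma 1, which has $r=1$. ∎

Finally, we show that the loss persists in the long run. Let $\mathcal T_\kappa(\delta,n)$ be the supremum, over uncoordinated algorithms that know $\delta$, of the value of $\mathbf E[\mathrm{ALG}]/(\beta n)$ guaranteed on all inputs with $\mathrm{OPT}\ge\delta\beta n$.

**Theorem 7.** *There are absolute constants $c,C>0$ such that, for fixed hardware, all sufficiently small $\delta>0$, and all $n$ sufficiently large in terms of $\delta$ and $\Lambda$,*
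$$
\frac{c\,\delta}{\Lambda\,\varphi_\kappa(1/\delta)}\le\mathcal T_\kappa(\delta,n)\le\frac{C\Lambda\,\delta}{\varphi_\kappa(1/\delta)} .
$$

*Proof.* If $\mathrm{OPT}\ge\delta\beta n$, the token input in Lemma 7(a) has $\nu\ge\delta n/(3\Lambda)-1$. Divide time into epochs of length $m=\lceil\delta^{-2}\rceil$, the first possibly shorter. In each epoch, run a fresh unit battery algorithm with ratio $r=O(\varphi_\kappa(1/\delta))$. The epoch boundaries split at most $n/m$ of the $\nu$ disjoint mixed intervals, so
$$
\mathbf E[W]\ge\frac{\nu-n/m}{r}-\frac nm-1 .
$$
Since $1/m=o(\delta/r)$ as $\delta\to0$, Lemma 7(a) gives the first inequality.

For the second, the proofs of Theorems 1, 3 and 4 provide an $r$-hard distribution on horizon $\lfloor1/(2\delta)\rfloor$ with $r=\Omega(\varphi_\kappa(1/\delta))$. Its mean optimum satisfies $\bar\nu\ge r\ge1$. Pad it at the start to length $m=\lfloor\bar\nu/(2\delta)\rfloor$, so that $2\delta\le\bar\nu/m\le4\delta$. Concatenate $\lfloor n/m\rfloor$ independent copies, and pad the result to length $n$.

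Condition on the seed and on all copies but one. In the remaining copy, delete the wake-ups that use a token from an earlier copy. There is at most one for each node, and what remains is a deterministic algorithm of the same type. So each copy has at most $\bar\nu/r+1\le2\bar\nu/r$ meetings in expectation, and $\mathbf E[W]\le8\delta n/r$.

By the law of large numbers, $\nu\ge\delta n$ with probability at least $1/2$ for large $n$. Hence, for every algorithm, some token input has $\nu\ge\delta n$ and $\mathbf E[W]\le16\delta n/r$. Lemma 7(b) completes the proof. ∎

## VII. Conclusions

For fixed finite batteries and arbitrary arrivals, we have found the order of the throughput lost by removing the controller, for each choice of which nodes know their own future. The loss is unbounded in all three cases, whereas a controller that sees only the past loses a constant factor. In the worst case, knowing the other node's battery is therefore worth more than any forecast of one's own harvest.

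The offline lower bounds rely on the absence of signalling, since a node that could send its whole forecast would in effect supply a controller. For online nodes with unit batteries that talk at meetings, Theorems 4 and 5 leave a gap of order $\log\log n$. We have also not determined the best constants or the best dependence on $\Lambda$.

## Appendix A: Proof of Lemma 3

Let $I$ be one of the $N\rho^{-k}$ lifetimes of $B_k$. The $\rho^k$ events $\{a\in A,\ D_a\ge\rho^k\}$, $a\in I$, are disjoint, and each has probability $\pi2^{-k}$. Each of them makes $I$ mixed. Hence $\mathbf E[\nu(A,B_k)]\ge N\pi2^{-k}$, which gives the first claim.

For the second claim, it suffices to show that $\sum_k2^k\mathbf E[F_k]\le3N\pi$. Let $j(a)$ be the least $j\ge0$ with $d_a\le\rho^j+1$. Since $D_a$ is a power of $\rho$, the condition $D_a\ge d_a-1$ implies $D_a\ge\rho^{j(a)}$. We split the pairs $(a,k)$ into two classes.

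*Case 1: $k\le j(a)$.* Given $\Omega$ and $A\cap[0,a]$, with $a\in A$, the index $j(a)$ is fixed and $D_a$ has the law of $\rho^J$. So token $a$ contributes at most
$$
2^{-j(a)}\sum_{1\le k\le j(a)}2^k\le2
$$
in conditional expectation. The total is at most $2N\pi$.

*Case 2: $k>j(a)$.* If $F_k$ counts $a$, then for some $j<k$,
$$
a\in A,\qquad D_a\ge\rho^j,\qquad Y_k\cap[a,a+\rho^j+1]\ne\emptyset .
$$
This event no longer involves $d_a$. Conditioning on $\tilde A$, its probability is at most $\pi2^{-j}\sum_{d=0}^{\rho^j+1}y_k(a+d)$, where $y_k=0$ outside $[N]$. The sum has at most $3\rho^j$ terms. Summing over $a$, $j$ and $k$, the total contribution is at most
$$
\sum_{k=1}^L\sum_{j=0}^{k-1}2^{k}\cdot\pi2^{-j}\cdot3\rho^j\cdot2N\rho^{-k}
\le6N\pi L\sum_{i\ge1}\Big(\frac2\rho\Big)^i\le\frac{24N\pi L}\rho=N\pi .
$$
Adding the two cases proves the claim. ∎

## Appendix B: Proof of Lemma 6

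The case $d=0$ is trivial, so let $d,k\ge1$. Consider a path with $\tau>d$ for which $|S_t|$ reaches $k$ by time $d$ and $|S_d|<k$. By symmetry, take it to be positive. After its last visit to $k$, it stays strictly between $0$ and $k$. Reflect that final portion about level $k$. The new path avoids $0$, ends above $k$, and has the same last visit to $k$, so the map is injective. Therefore
$$
\mathbf P\Big(\tau>d,\ \max_{t\le d}|S_t|\ge k\Big)\le2\,\mathbf P(\tau>d,\ |S_d|\ge k).
$$
Summing over $k$ bounds the required expectation by $2\,\mathbf E|S_{d\wedge\tau}|$. From time $1$ onwards, $|S_{t\wedge\tau}|$ is a martingale started at $1$, so this bound equals $2$. ∎
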